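\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\mR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Prescribing the orbital derivative on a compact set]{Prescribing the orbital derivative of a complete Lyapunov function on a compact set: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giesl, Hafstein and Suhr proved that a $C^l$ vector field, $1\le l\le\infty$, on an open subset of $\R^n$ has a complete Lyapunov function of class $C^l$ whose orbital derivative equals a given negative $C^l$ function on a given compact set disjoint from the chain recurrent set. We give a short proof of this theorem. Like the original proof, it starts from the known existence of a smooth complete Lyapunov function. The inductive construction on flow boxes is replaced by one explicit correction term, a finite sum of integrals along the flow. The correction can be supported in any neighborhood of the compact set.
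\end{abstract}

\maketitle

\section{Introduction}

The solutions of an autonomous differential equation are rarely known explicitly, but much of their long-term behaviour can be read off from a function that does not increase along them. Complete Lyapunov functions, which go back to Auslander \cite{Aus} and Conley \cite{Con}, do this for the whole phase space at once. Their values distinguish the components of the chain recurrent set, and they decrease strictly along every orbit outside that set. For a differentiable function the rate of change along solutions is called the orbital derivative.

Conley \cite{Con} constructed continuous complete Lyapunov functions on compact spaces, and Hurley \cite{Hur} developed the theory without compactness. Smooth ones are due to Fathi and Pageault \cite{FP} in the compact case and to Hafstein and Suhr \cite{HS} on open subsets of $\R^n$. The latter result builds on the work of Bernard and Suhr \cite{BS} on cone fields. For a recent survey of recurrence and Lyapunov functions see \cite{BSW}.

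Some numerical methods look for a complete Lyapunov function by imposing values on its orbital derivative \cite{AGH,GAHW}, so one needs to know which values can be imposed. Giesl, Hafstein and Suhr \cite{GHS} showed that, on a compact set $K$ disjoint from the chain recurrent set, every negative function $g$ as regular as the vector field is admissible. Their proof, the only earlier one we know of, begins with time changes that make the flow complete and reduce to $g\equiv-1$. It then multiplies a smooth complete Lyapunov function $\tau$ by a large constant $C$ and modifies it on an ordered family of flow boxes, one box after another. Each modification takes four steps, and much of the effort goes into preserving what was achieved on the earlier boxes.

Here we prove the same theorem with a single correction. From \cite{GHS} we keep the idea of starting with a function $C\tau$ that descends too fast, so that the defect $h=g-C\dot\tau$ is positive near $K$. We cut $h$ into finitely many nonnegative pieces, each of which the flow carries to the complement of $K$ at some time, and integrate each piece along the flow up to that time. The orbital derivative of such an integral is the piece itself minus its transported copy. The copy vanishes on $K$, and elsewhere subtracting it can only increase the rate of descent. Hence the integrals can simply be added to $C\tau$, however their supports overlap.

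The tools are classical. Duistermaat and H\"ormander \cite[Theorem 6.4.1]{DH} showed, for smooth data, that $\dot u=h$ can be solved on a compact set that contains no complete orbit, and the localization by a partition of unity is taken from there. Closely related are a lemma of Sullivan \cite{Sul}, see also \cite[Section 1.2]{BS}, and the construction of escape functions in scattering theory as sums of functions supported near orbit segments, see e.g.\ \cite{Dat}. What we add is the observation that for $h\ge0$ a compactly supported solution can be chosen with $\dot u\le h$ off the compact set as well, and that this inequality yields the theorem of \cite{GHS} at once. None of the results mentioned in this paragraph is assumed below.

Section \ref{sec:def} fixes the terminology and states the theorem, together with the one existence result that we quote. Section \ref{sec:proof} contains the proof, and Section \ref{sec:concl} a brief summary.

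\section{Definitions \& Main Result}\label{sec:def}

Throughout, $U\subset\R^n$ is open, $l\in\{1,2,\ldots\}\cup\{\infty\}$, and $X\colon U\to\R^n$ is a vector field of class $C^l$. We write $t\mapsto\Phi_t(p)$ for the maximal solution of $\dot x=X(x)$ with initial value $p$; it need not exist for all times. We use two standard facts: the local flow $(t,p)\mapsto\Phi_t(p)$ is a $C^l$ map on an open subset of $\R\times U$, and a maximal solution that remains in a compact subset of $U$ in forward time exists for all $t\ge0$. The \textbf{orbital derivative} of a $C^1$ function $f$ is
\[
\dot f(p):=\nabla f(p)\cdot X(p).
\]
The following notions are those of \cite[Section 2]{GHS}.

\begin{definition}
Given $T>0$ and a continuous $\varepsilon\colon U\to(0,\infty)$, an \textbf{$(\varepsilon,T)$-chain} is a sequence $p_0,\ldots,p_m$ in $U$, $m\ge1$, such that for each $i<m$
\[
\|\Phi_{t_i}(p_i)-p_{i+1}\|\le\varepsilon(\Phi_{t_i}(p_i))\quad\text{for some }t_i\ge T .
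\]
The \textbf{chain recurrent set} $\mR_X$ consists of the points $p$ that admit an $(\varepsilon,T)$-chain from $p$ to $p$ for every $\varepsilon$ and $T$. Two points $p,q\in\mR_X$ belong to the same \textbf{chain transitive component} if, for some $T$ and every $\varepsilon$, such a chain can be chosen to pass through $q$.
\end{definition}

\begin{definition}\label{def:lya}
A $C^l$ function $\tau\colon U\to\R$ is a \textbf{Lyapunov function} for $X$ if $\dot\tau(p)<0$ whenever $\nabla\tau(p)\ne0$; in particular $\dot\tau\le0$ on $U$. It is \textbf{complete} if in addition
\begin{itemize}
\item[(i)] $\tau$ decreases strictly along orbits in $U\setminus\mR_X$,
\item[(ii)] $\tau(\mR_X)$ is nowhere dense in $\R$, and
\item[(iii)] each nonempty level set of $\tau|_{\mR_X}$ is a chain transitive component.
\end{itemize}
\end{definition}

We quote the following result, which is also the starting point of \cite[Section 3]{GHS}. It controls only the sign of the orbital derivative.

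\begin{thm}[Hafstein and Suhr \cite{HS}]\label{thm:HS}
The vector field $X$ has a complete Lyapunov function $\tau\in C^\infty(U)$ with $\dot\tau<0$ on $U\setminus\mR_X$ and $\nabla\tau=0$ on $\mR_X$.
\end{thm}

The first assertion of the next theorem is \cite[Theorem 2.10]{GHS}. The second comes with our proof at no extra cost.

\begin{thm}\label{thm:main}
Let $X$ be a $C^l$ vector field on an open set $U\subset\R^n$, $1\le l\le\infty$. Suppose that $K\subset U\setminus\mR_X$ is compact and that $g$ is a negative $C^l$ function on a neighborhood $U_K$ of $K$. Then $X$ has a complete Lyapunov function $\tau_K\in C^l(U)$ such that
\[
\dot\tau_K=g\ \text{ on }K\qquad\text{and}\qquad\dot\tau_K<0\ \text{ on }U\setminus\mR_X .
\]
Moreover, for any $\tau$ as in Theorem \ref{thm:HS}, any $C>0$ with $C\dot\tau<g$ on $K$, and any neighborhood $W$ of $K$, one can arrange that $\tau_K-C\tau$ has compact support in $W$.
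\end{thm}

\begin{remark}
(a) In general $\tau_K$ cannot be of class $C^{l+1}$ when $l$ is finite, see \cite[Remark 2.11(b)]{GHS}.

(b) It would not suffice to assume that $K$ is closed in $U$. Take $X=(1,0)$ on $U=\R^2\setminus\{0\}$. The first coordinate increases along every $(\frac12,1)$-chain, so $\mR_X=\emptyset$. Let $K=U$ and $g(x,y)=-1/(x^2+y^2)$. A $C^1$ function $f$ with $\dot f=g$ would satisfy $f(1,y)-f(-1,y)=-\frac2y\arctan\frac1y\to-\infty$ as $y\downarrow0$, contradicting its continuity at $(\pm1,0)$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We obtain $\tau_K$ in the form $C\tau+u$. The correction $u$ is supplied by the following lemma, which involves neither Lyapunov functions nor chain recurrence. We first deduce the theorem and then prove the lemma.

\begin{lemma}\label{lem}
Let $V\subset U$ be open and let $K\subset V$ be a compact set that contains no forward orbit $\{\Phi_t(p)\mid 0\le t<\infty\}$. For every $C^l$ function $h\colon V\to[0,\infty)$ there is a $C^l$ function $u\colon U\to\R$ with compact support in $V$ such that
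\[
\dot u\le h\ \text{ on }V\qquad\text{and}\qquad\dot u=h\ \text{ on }K .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau$ be as in Theorem \ref{thm:HS}. On the compact set $K$ we have $\dot\tau\le-\delta$ for some $\delta>0$. Since $\tau$ is bounded on $K$, no forward orbit is contained in $K$. Since $g$ is bounded on $K$, there are constants $C>0$ with $C\dot\tau<g$ on $K$; fix any of them. After shrinking $U_K$ we may assume that it is open and contained in $U\cap W$. Then
\[
V:=\{p\in U_K\mid C\dot\tau(p)<g(p)\}
\]
is an open neighborhood of $K$. It is disjoint from $\mR_X$, because $g<0$ and $\dot\tau=0$ on $\mR_X$. The function $h:=g-C\dot\tau$ is positive on $V$, and it is $C^l$ because $\tau$ is $C^\infty$ and $X$ is $C^l$. Take $u$ from Lemma \ref{lem} and put
\[
\tau_K:=C\tau+u\in C^l(U).
\]

On $V$ we have $\dot\tau_K\le C\dot\tau+h=g<0$, and $\dot\tau_K=g$ on $K$. Near every point of $U\setminus V$ we have $\tau_K=C\tau$. Hence $\dot\tau_K<0$ on $U\setminus\mR_X$ and $\nabla\tau_K=0$ on $\mR_X$, so $\tau_K$ is a Lyapunov function with property (i) of Definition \ref{def:lya}. Properties (ii) and (iii) are inherited from $\tau$, since $\tau_K=C\tau$ on $\mR_X$. Finally, $u$ has compact support in $V\subset W$.
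\end{proof}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $\Psi$ be the local flow of the restriction $X|_V$, and let $\Omega\subset\R\times V$ be its open domain.

\emph{Step 1: Splitting $h$.} A maximal solution of $X|_V$ that stayed in $K$ in forward time would exist for all $t\ge0$, contrary to the hypothesis. Therefore the open sets
\[
O_T:=\{p\in V\mid (T,p)\in\Omega,\ \Psi_T(p)\notin K\},\qquad T>0,
\]
cover $K$. Pick a finite subcover $O_{T_1},\ldots,O_{T_N}$ and smooth functions $\lambda_i\ge0$ with compact supports $A_i\subset O_{T_i}$ such that $\sum_i\lambda_i\le1$ on $V$, with equality on $K$. Put $h_i:=\lambda_ih$.

\emph{Step 2: The correction.} Let $D:=\{(t,p)\mid(-t,p)\in\Omega\}$, an open subset of $\R\times U$. For $t\in\R$ and $p\in U$ set
\[
H_i(t,p):=\begin{cases}h_i(\Psi_{-t}(p))&\text{if }(t,p)\in D,\\ 0&\text{otherwise.}\end{cases}
\]
This function is $C^l$ on $D$. Within $[0,T_i]\times U$ it vanishes outside
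\[
S_i:=\{(t,\Psi_t(q))\mid 0\le t\le T_i,\ q\in A_i\},
\]
which is a compact subset of $D$ because $[0,T_i]\times A_i\subset\Omega$. So $H_i$ is $C^l$ on all of $[0,T_i]\times U$, and
\begin{equation}\label{eq:u}
u(p):=\sum_{i=1}^N\int_0^{T_i}H_i(t,p)\,dt
\end{equation}
is a $C^l$ function on $U$. Its support lies in the projection of $\bigcup_iS_i$ to $U$, a compact subset of $V$.

\emph{Step 3: The orbital derivative.} On $[0,T_i]\times U$ we have $\nabla_pH_i\cdot X=-\partial_tH_i$. At points of $D$ this follows by differentiating $H_i(t+s,\Psi_s(p))=H_i(t,p)$ at $s=0$, and outside $S_i$ both sides vanish. Differentiating \eqref{eq:u} under the integral sign thus gives
\[
\dot u(p)=\sum_{i=1}^Nh_i(p)-\sum_{i=1}^NH_i(T_i,p),\qquad p\in V.
\]
The first sum is at most $h(p)$, with equality for $p\in K$. The second sum is nonnegative. It vanishes for $p\in K$, since $H_i(T_i,\cdot)$ is zero outside $\Psi_{T_i}(A_i)$, and this set is disjoint from $K$ by the definition of $O_{T_i}$. Hence $\dot u\le h$ on $V$ and $\dot u=h$ on $K$.
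\end{proof}

\begin{remark}
An orbit may leave $K$ and return to it, before or after the time $T_i$. This causes no difficulty, since only its position at the time $T_i$ matters in Step 3. Such returns are, however, the reason for using several times. For the saddle $X(x,y)=(x,-y)$, the unit circle $K$, and any $T>0$, the map $\Phi_T$ sends $(a,ae^T)\in K$, where $a=(1+e^{2T})^{-1/2}$, to $(ae^T,a)\in K$. So no single set $O_T$ covers $K$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Once a smooth complete Lyapunov function is available, prescribing a negative orbital derivative on a compact set $K\subset U\setminus\mR_X$ reduces to the linear inequality $\dot u\le h$ with equality on $K$, where $h\ge0$. Formula \eqref{eq:u} solves this problem explicitly. This gives the theorem of Giesl, Hafstein and Suhr in full, including the case $l=1$ and incomplete flows, without time changes, flow boxes, parametrizations of level sets or induction. It also shows that the initial function need only be scaled until $C\dot\tau<g$ on $K$, and then altered in an arbitrarily small neighborhood of $K$.

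\end{document}
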